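# A Chi-Square Type Inequality for Linear Models of Binary Images

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — When a linear space of dimension $D$ is used to model a regression function, the amount of noise that it can fit is controlled by $D$ and by the variance of the noise. We show that this remains true, up to an absolute constant, when the space is used to model the boundary of a binary image, although the empirical process is then a step function of the parameter. The inequality holds for every linear space, sample size and radius, and requires only a second moment. It rests on the Blaschke-Santaló inequality, from which we derive a bound on the local combinatorial entropy that does not depend on the sample size. As applications, we obtain the rate $D/n$ for least squares under a finite variance, penalties proportional to the dimension for arbitrary linear models of boundaries, and a risk bound without logarithm for the maximum score estimator on a large class of designs.

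## 1. Introduction

The calibration of a penalized criterion starts from a bound on the local fluctuations of an empirical process over each model. In his account of this subject, Massart [12] distinguishes two situations. If the process acts linearly on a linear model, its supremum over a ball is a chi-square type statistic, whose expectation is bounded by the Cauchy-Schwarz inequality. Only the dimension matters. Otherwise one turns to entropy with bracketing or to combinatorial entropy, and the bound generally involves logarithmic factors and the fine structure of the model.

The last example of [12], that of binary images, lies in between: the model for the boundary is linear, but the process is not. It is treated there by bracketing. We ask whether it obeys the bound of the linear situation, and we show that it does.

### 1.1. Linear models for binary images

Let $X_1,\dots,X_n$ be independent with distribution $P$, and let $e_1,\dots,e_n$ be independent copies of a centered variable $e$, independent of the $X_i$'s. For every $D$-dimensional subspace $T$ of $\mathbb L_2(P)$ and every $r>0$, an expansion on an orthonormal basis gives

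$$\mathbb E\sup_{t\in T,\ \|t\|^2\le r}\Big|\sum_{i=1}^n e_it(X_i)\Big|\le\sqrt{nDr\,\mathbb Ee^2}. \tag{1}$$

In the binary image framework (see [8], [2] and Section 4.3.2 of [12]), $X_i=(U_i,V_i)$, where $V_i$ is uniform on $[0,1]$ and independent of $U_i$. We allow $U_i$ to have any distribution $\mu$ on any measurable space $\mathcal U$. A function $f$ on $\mathcal U$ defines the image

$$\chi_f(u,v)=\mathbf 1_{v\le f(u)}.$$

Let $\mathcal G$ be the set of measurable maps from $\mathcal U$ to $[0,1]$. For $f,g\in\mathcal G$ one has $\|\chi_f-\chi_g\|^2=\|f-g\|_1$, where $\|\cdot\|_1$ is the norm of $\mathbb L_1(\mu)$. Our main result (Theorem 3.1) implies that, for an absolute constant $C$, every $g\in\mathcal G$, every $D$-dimensional space $F$ of functions on $\mathcal U$ and every $r>0$,

$$\mathbb E\sup_{f\in F,\ \|f\|_1\le r}\Big|\sum_{i=1}^n e_i(\chi_{g+f}-\chi_g)(X_i)\Big|\le C\sqrt{nDr\,\mathbb Ee^2}. \tag{2}$$

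### 1.2. A case example and earlier results

If $F$ consists of the piecewise constant functions on a partition with $D$ pieces, the process splits into random walks, one on each side of the boundary in each piece. Then (2) comes from Doob's inequality. For a general space no such splitting exists, and the available methods lose an unbounded factor.

- **Bracketing.** The bounds of [2] and [12] depend on a comparison between the $\mathbb L_1$ and $\mathbb L_\infty$ structures of $F$. For piecewise polynomials of degree $k$ they lead to a penalty of order $D(1+\log(1+k))/n$. Some loss is inherent in the method. Indeed, let $F$ be the linear forms on the sphere $S^{D-1}$, with $\mu$ uniform. The coefficient vectors in a bracket of $\mathbb L_1$-width $\delta$ form a set of mean width at most $\delta$, whereas the $\mathbb L_1$-ball of radius $r$ contains the Euclidean ball of radius $r\sqrt D$. By Urysohn's inequality, at least $(2r\sqrt D/\delta)^D$ brackets are needed to cover it.

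- **Vapnik-Chervonenkis theory.** Here $D$ is multiplied by $\log(n/D)$ [13], or by the logarithm of Alexander's capacity [6], which is already of order $\log D$ in our case example. The refinements of [21] take the worst case over the design, and without an assumption on the design (2) is false (see Section 3.1). In the noiseless case, using the metric dimension as well leaves the square root of a logarithm [3]. Bounds without logarithm for all consistent halfspaces are known for uniform and log-concave designs [11], [1], whose geometry plays an essential role.

- **Heavy tails.** General multiplier inequalities require $\int_0^\infty\sqrt{\mathbb P(|e|>t)}\,dt<\infty$ (see [7]), and for general classes of functions a finite variance is not enough [9]. For linear boundaries in growing dimension, under other assumptions on the design, Mukherjee, Banerjee and Ritov [15] obtain the rate $(D/n)\log(n/D)$ for Huber's criterion, and a slower rate depending on the tail index for least squares.

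With light-tailed noise one can reach the rate $D/n$ by minimizing over a suitable net of the model. The difficulty in (2) lies below the mesh of such a net.

### 1.3. The role of convex geometry

Each observation defines a hyperplane in $F$, made of the boundaries which pass through it. Since the vertical coordinate is uniform, these hyperplanes resemble a stationary Poisson hyperplane process. For such a process, the mean number of vertices of the cell containing the origin is a multiple of the volume product of a zonoid. The Blaschke-Santaló inequality bounds it whatever the directions of the hyperplanes. This is a classical fact of stochastic geometry (see [18], Section 10.4). In Section 2 we combine this idea with the random thinning of Clarkson and Shor [4] to bound the combinatorial entropy of any linear model near any boundary.

Chaining then gives (2) for bounded noise and $r\ge D/n$. For small radii and heavy tails we need a second tool, a kind of Bessel inequality for the probabilities that a data-driven boundary captures the individual observations. It is proved in Section 3. The statistical applications are in Section 4, and the classical inequalities that we use are collected in the Appendix.

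## 2. The local combinatorial entropy and some direct applications

Throughout, $C$ denotes an absolute constant whose value may change from line to line. The $\varepsilon_i$'s are independent random signs, independent of all other variables.

### 2.1. The framework

Let $X=(U,V)$ take its values in $\mathcal U\times\mathbb R$, with distribution $P$, and let $X_1,X_2,\dots$ be independent copies of $X$. We fix a measurable function $g$ on $\mathcal U$ and set $R(x)=|v-g(u)|$ for $x=(u,v)$. In Sections 2 and 3 our only assumption is the following.

**(H)** *Conditionally on $U$, the variable $R(X)$ has a nonincreasing density on $(0,\infty)$.*

For a measurable function $f$ on $\mathcal U$, we define

$$\tau_f(x)=\mathbf 1_{f(u)\ge R(x)}-\mathbf 1_{f(u)<-R(x)},\qquad B_f=\{\tau_f\ne0\},\qquad \rho(f)=P(B_f).$$

Thus $B_f$ is the band of half-width $|f|$ around the graph of $g$. If $G_u$ denotes the conditional distribution function of $R(X)$, then $\rho(f)=\mathbb E\,G_U(|f(U)|)$. Since $G_u$ is concave and vanishes at $0$, $\rho$ is even and subadditive. In the framework of Section 1.1 the conditional density is $\mathbf 1_{t\le g(u)}+\mathbf 1_{t\le1-g(u)}$, so that (H) holds and

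$$\rho(f)\le2\|f\|_1. \tag{3}$$

The increment $\Delta_f=\chi_{g+f}-\chi_g$ equals $\mathbf 1_{\tau_f=1}$ if $v>g(u)$ and $-\mathbf 1_{\tau_f=-1}$ otherwise. Hence $\Delta_f(x)$ is determined by $x$ and $\tau_f(x)$, and

$$|\Delta_f|\le\mathbf 1_{B_f},\qquad|\Delta_f-\Delta_{f'}|\le\mathbf 1_{\tau_f\ne\tau_{f'}}. \tag{4}$$

Finally, $F$ is a linear space of measurable functions on $\mathcal U$, and $D$ is any real number with $D\ge\max(1,\dim F)$.

### 2.2. The entropy bound

Let $\mathcal T_n=\{(\tau_f(X_1),\dots,\tau_f(X_n)):f\in F\}$ be the set of *patterns* of $F$ on the sample, and let $|\tau|$ be the number of nonzero coordinates of a pattern $\tau$. The combinatorial entropy $\log|\mathcal T_n|$ typically grows like $D\log n$. We localize it by discounting each pattern according to $|\tau|$.

THEOREM 2.1. — *Under* (H), *for every $n$ and every $z\in(0,1)$,*

$$\mathbb E\sum_{\tau\in\mathcal T_n}z^{|\tau|}\le\Big(e\pi\,\frac{1+z}{1-z}\Big)^D.$$

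*In particular, for $0<\beta\le1$,*

$$\mathbb E\sum_{\tau\in\mathcal T_n}e^{-\beta|\tau|}\le(19/\beta)^D. \tag{5}$$

*Proof.* — We condition on the $U_i$'s, set $R_i=R(X_i)$ and write $f(U_i)=\langle a_i,\theta\rangle$, where $\theta$ is the coefficient vector of $f$ in some basis. The indices with $a_i=0$ can be discarded and $\theta$ can be restricted to the span of the $a_i$'s. We may thus assume that the $a_i$'s span $\mathbb R^d$ with $1\le d\le D$, the case $d=0$ being trivial. A nonincreasing density is a mixture of uniform densities on intervals $(0,l)$. Conditioning on the mixing variables $l_i$, and dividing $a_i$ and $R_i$ by $l_i$, we may also assume that the $R_i$'s are independent and uniform on $(0,1)$.

Set $t_i(\theta)=|\langle a_i,\theta\rangle|$ and $I(\theta)=\{i:t_i(\theta)=R_i\}$. Almost surely,

$$\text{for every }\theta,\text{ the vectors }a_i,\ i\in I(\theta),\text{ are linearly independent.} \tag{6}$$

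Indeed, a failure of (6) would force $(R_1,\dots,R_n)$ to satisfy one of finitely many nontrivial linear equations. Call $\theta$ a *vertex* if $|I(\theta)|=d$, and let $k(\theta)$ be the number of indices with $t_i(\theta)>R_i$.

Given a pattern $\tau$, make the inequalities that define it non-strict. This gives a nonempty polyhedron whose constraints have rank $d$. It therefore has an extreme point $\theta$, which is a vertex by (6). For $i\notin I(\theta)$, $\tau_i$ is determined by $\theta$, and exactly $k(\theta)$ of these coordinates are nonzero. For $i\in I(\theta)$, $\tau_i$ is either $0$ or the sign of $\langle a_i,\theta\rangle$. Hence

$$\sum_{\tau\in\mathcal T_n}z^{|\tau|}\le(1+z)^d\sum_{\theta\text{ vertex}}z^{k(\theta)}. \tag{7}$$

A vertex is obtained by choosing a basis $(a_i)_{i\in I}$ and signs, and solving $\langle a_i,\theta\rangle=\pm R_i$ for $i\in I$. Let $q=1-z$, and let $\det_I$ be the absolute value of the determinant of $(a_i)_{i\in I}$. Summing over the signs and changing variables, we get

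$$\mathbb E\sum_{\theta\text{ vertex}}z^{k(\theta)}=\sum_{I}\det\nolimits_I\int_{\mathbb R^d}\prod_{i\in I}\mathbf 1_{t_i(\theta)\le1}\prod_{i\notin I}\big(1-q\min(t_i(\theta),1)\big)\,d\theta,$$

where $I$ runs over the bases. Now

$$\mathbf 1_{t\le1}\le\frac eq\,qe^{-t}\qquad\text{and}\qquad1-q\min(t,1)\le(1-q)+qe^{-t}.$$

Expanding the second product, we bound the expectation by

$$\Big(\frac eq\Big)^d\sum_Kq^{|K|}(1-q)^{n-|K|}\Big(\sum_{I\subset K}\det\nolimits_I\Big)\int_{\mathbb R^d}\exp\Big(-\sum_{i\in K}t_i(\theta)\Big)d\theta, \tag{8}$$

where $K$ runs over the sets of indices such that $(a_i)_{i\in K}$ spans $\mathbb R^d$.

For such a set, consider the zonotope $Z=\sum_{i\in K}[-a_i,a_i]$. Its volume is $2^d\sum_{I\subset K}\det_I$. Its support function is $\sum_{i\in K}t_i$, so the integral in (8) equals $d!\,\mathrm{vol}(Z^\circ)$. By the Blaschke-Santaló inequality and the duplication formula, the product of the last two factors in (8) is at most

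$$\frac{d!}{2^d}\,\frac{\pi^d}{\Gamma(1+d/2)^2}=\pi^{d-1}\int_0^\pi\sin^dy\,dy\le\pi^d.$$

The binomial weights add up to at most $1$, so (8) is at most $(e\pi/q)^d$. With (7), this proves the first inequality. The second follows because $e\pi\beta\coth(\beta/2)\le19$ on $(0,1]$. □

Let us make two comments.

- For piecewise constant functions on $D$ pieces of positive measure, the left-hand side in Theorem 2.1 tends to $((1+z)/(1-z))^D$ as $n\to\infty$. Up to the factor $(e\pi)^D$, no linear model is richer than a histogram.

- Let $F_0$ be the set of rational combinations of a basis of $F$. By (6), almost surely every $f\in F$ is a limit of elements of $F_0$ with the same pattern: one first increases slightly the values $f(U_i)$ such that $|f(U_i)|=R_i$. The supremum over $F$ of a function of the pattern plus a continuous function of $f$ is therefore also its supremum over $F_0$. By (H), $\rho$ and the expectations of the processes below are continuous in $f$. In the proofs we tacitly replace $F$ by the countable group $F_0$, which removes all measurability problems.

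### 2.3. Application to counts and packing numbers

Applying inequality (20) of the Appendix to the indicators of the bands, and then (5) with $\beta=1/18$, we obtain

$$\mathbb E\sup_{f\in F}\sum_{i=1}^n\big[\mathbf 1_{B_f}(X_i)-2\rho(f)\big]\le9D\log342\le53D. \tag{9}$$

Theorem 2.1 also controls the metric entropy, by a variant of Dudley's sampling argument [5]. We set

$$d(f,f')=P(\tau_f\ne\tau_{f'}),\qquad F(r)=\{f\in F:\rho(f)\le r\},$$

and note that $d(f,0)=\rho(f)$.

LEMMA 2.2. — *Let $0<\delta\le r$. If $M$ elements of $F(r)$ have mutual $d$-distances larger than $\delta$, then $M\le11(38r/\delta)^{2D}$.*

*Proof.* — We may assume that $\delta<1$. Let $\beta=\delta/(2r)$ and $A=(19/\beta)^D$, and let $m$ be the smallest integer with $e^{m\delta/2}\ge2A$. Denote by $\nu_\tau$ the proportion of the $M$ functions whose pattern on $X_1,\dots,X_m$ is $\tau$. By Jensen's inequality and by the separation assumption respectively,

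$$\mathbb E\sum_\tau\nu_\tau e^{-\beta|\tau|/2}\ge e^{-m\delta/4},\qquad\mathbb E\sum_\tau\nu_\tau^2\le M^{-1}+e^{-m\delta}.$$

The Cauchy-Schwarz inequality and (5) give $e^{-m\delta/2}\le A(M^{-1}+e^{-m\delta})$. By the choice of $m$, it follows that $M\le e^{m\delta}\le4eA^2$. □

## 3. The chi-square type inequality

### 3.1. Statement of the result

We allow the multipliers to depend on the design and to have different distributions.

THEOREM 3.1. — *Assume* (H). *Let $(X_i,\zeta_i)$, $1\le i\le n$, be independent pairs, each $X_i$ having distribution $P$. Assume that there are nonnegative variables $\eta_i$ such that, almost surely, $\mathbb P(|\zeta_i|>t\mid X_i)\le\mathbb P(\eta_i>t)$ for all $t$, and that $\sigma^2=\sum_i\mathbb E\eta_i^2$ is finite. Set*

$$S(f)=\sum_{i=1}^n\big(\zeta_i\Delta_f(X_i)-\mathbb E[\zeta_i\Delta_f(X_i)]\big).$$

*Then, for every $\lambda>0$,*

$$\mathbb E\sup_{f\in F}\big[|S(f)|-\lambda\rho(f)\big]\le\frac{CD\sigma^2}\lambda. \tag{10}$$

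*Consequently, for every $r>0$,*

$$\mathbb E\sup_{f\in F(r)}|S(f)|\le C\sigma\sqrt{Dr}. \tag{11}$$

Inequality (11) follows from (10) with $\lambda=\sigma\sqrt{D/r}$, and (2) follows from (11) and (3). Before the proof, we discuss the sharpness of the statement.

- The order of (11) is attained by every model of bounded functions, and the second moment is necessary. In the framework of Section 1.1, take $g=1/2$, a $D$-dimensional subspace $F$ of $\mathbb L_\infty(\mu)$, and symmetric, identically distributed, integrable multipliers independent of the design. For small $r$, the $\mathbb L_1$-ball of radius $r/2$ consists of functions bounded by $1/2$, and contains $2^D$ points at mutual distances at least $r/4$. The central limit theorem and Sudakov's minoration give
$$\liminf_{n\to\infty}n^{-1/2}\,\mathbb E\sup_{f\in F(r)}|S(f)|\ge C^{-1}\sqrt{Dr\,\mathbb E\zeta_1^2}.$$
By truncation, this remains true if $\mathbb E\zeta_1^2=\infty$.

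- Assumption (H) cannot simply be dropped. Take $U$ uniform on the circle, $g=0$, $V=1$, $\zeta_i=1$, and let $F$ be the trigonometric polynomials of degree at most one. Every closed arc is then of the form $B_f=\{\tau_f=1\}$. For $r=1/n$, the left-hand side of (11) is at least of order $\log n/\log\log n$, whereas the right-hand side is bounded.

The proof reduces to the case $\zeta_i=\varepsilon_iw_i$ with deterministic weights $w_i\ge0$. We treat small and large weights separately.

### 3.2. Small weights

We use chaining, stopping the chain for each observation at a level which depends on its weight. This is in the spirit of Ossiander's truncation argument [16], with Theorem 2.1 in place of the brackets.

PROPOSITION 3.2. — *Let $\sum_iw_i^2\le\sigma^2$ and $0\le w_i\le\sigma\sqrt{r/D}$. Then*

$$\mathbb E\sup_{f\in F(r)}\Big|\sum_i\varepsilon_iw_i\Delta_f(X_i)\Big|\le C\sigma\sqrt{Dr}.$$

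*Proof.* — Set $b=\sigma\sqrt{r/D}$, so that $bD=\sigma\sqrt{Dr}$, and $\delta_j=4^{-j}r$. Let $\mathcal N_0=\{0\}$ and, for $j\ge1$, let $\mathcal N_j$ be a maximal subset of $F(r)$ with mutual distances larger than $\delta_j$. By Lemma 2.2, $\log|\mathcal N_j|\le CD(j+1)$. For $f\in F(r)$, choose $\Pi_jf\in\mathcal N_j$ with $d(f,\Pi_jf)\le\delta_j$. The set

$$I_j=\{i:2^{-j-1}b<w_i\le2^{-j}b\}$$

has at most $4^{j+1}D/r$ elements. We write $\sum_i\varepsilon_iw_i\Delta_f(X_i)=\sum_{k\ge1}A_k(f)+\sum_{j\ge0}A_j'(f)$, where

$$A_k(f)=\sum_{i:\,w_i\le2^{-k}b}\varepsilon_iw_i(\Delta_{\Pi_kf}-\Delta_{\Pi_{k-1}f})(X_i),\qquad A'_j(f)=\sum_{i\in I_j}\varepsilon_iw_i(\Delta_f-\Delta_{\Pi_jf})(X_i).$$

There are at most $e^{CDk}$ different sums $A_k(f)$. By (4), each has variance at most $5\sigma^2\delta_k$ and terms bounded by $2^{-k}b$. Bernstein's inequality in the form (17) gives

$$\mathbb E\sup_f|A_k(f)|\le Ck2^{-k}\sigma\sqrt{Dr}.$$

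For the remainder $A'_j$, consider the functions

$$\psi_f=\max\big(\mathbf 1_{\tau_f\ne\tau_{\Pi_jf}},\,4^{-j}\mathbf 1_{B_f}\big),\qquad f\in F(r).$$

They satisfy $P\psi_f\le2\delta_j$, hence $2|I_j|P\psi_f\le16D$. The vector $(\psi_f(X_i))_{i\in I_j}$ is determined by $\Pi_jf$ and by the pattern $\tau$ of $f$ on $(X_i)_{i\in I_j}$, and the sum of its coordinates is at least $4^{-j}|\tau|$. By (20) and (5),

$$\mathbb E\sup_f\sum_{i\in I_j}\psi_f(X_i)\le16D+9\log\big(|\mathcal N_j|\,(342\cdot4^j)^D\big)\le CD(j+1).$$

Therefore $\mathbb E\sup_f|A_j'(f)|\le C(j+1)2^{-j}bD$. It remains to sum over $k$ and $j$. □

### 3.3. Large weights: a Bessel type inequality

Large weights are too few for cancellations to be useful. What matters is how often the corresponding observations can be captured by a band chosen from the data.

PROPOSITION 3.3. — *Let $\hat f\in F$ be a function of $X_1,\dots,X_n$ and of an independent auxiliary variable $\Theta$. Assume that $\mathbb E\rho(\hat f)\le r$ and set $p_i=\mathbb P(X_i\in B_{\hat f})$. Then*

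$$\sum_{i=1}^np_i^2\le C(Dr+nr^2).$$

The linear structure will be used through the following observation. Given $f_1,\dots,f_m\in F$, we call $f^*=\sum_j\varepsilon_jf_j$ their *merger*. It satisfies

$$\rho(f^*)\le\sum_j\rho(f_j),\qquad\mathbb P_\varepsilon(x\in B_{f^*})\ge\frac14\quad\text{for every }x\in\bigcup_jB_{f_j}. \tag{12}$$

The first property is subadditivity. For the second, let $x\in B_{f_j}$. The independent events $\varepsilon_jf_j(u)\ge R(x)$ and $\sum_{k\ne j}\varepsilon_kf_k(u)\ge0$ both have probability at least $1/2$, and together they imply $\tau_{f^*}(x)=1$.

*Proof of Proposition 3.3.* — We may assume that $r>0$. Since $D$ may be replaced by $\max(D,nr)$, it is enough to prove that $\sum p_i^2\le CDr$ when $nr\le D$. For fixed $P$, $g$, $F$ and $D$, let $\Gamma(r)$ be the supremum of $\sum p_i^2/(Dr)$ over all $n\le D/r$ and all $\hat f$ with $\mathbb E\rho(\hat f)\le r$, an empty sum being $0$. Clearly $\Gamma(r)\le r^{-2}$. With $L=512$ and $M=L^2/2$, we shall show that

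$$\Gamma(r)\le C+\tfrac12\Gamma(Mr). \tag{13}$$

Iterating (13) gives $\Gamma(r)\le2C$, as required.

*Step 1: a decomposition.* By (9), $\sum p_i\le55D$. The indices with $p_i\le55LMr$ thus contribute at most $CDr$ to $\sum p_i^2$, and there are at most $D/(LMr)$ other indices. We incorporate the observations of the first kind into $\Theta$, and so assume from now on that

$$n\le D/(LMr). \tag{14}$$

Let $\varphi_i(x)$ be the probability that $x\in B_{\hat f}$ when $X_i$ is replaced by $x$, so that $p_i=\int\varphi_i\,dP$. Set

$$W_i=\{\varphi_i\ge1/L\},\qquad p_i'=\int_{W_i^c}\varphi_i\,dP.$$

Then $p_i^2\le2P(W_i)^2+2p_i'^2$. Hence (13) will follow from the two inequalities

$$\sum_iP(W_i)^2\le CDr,\qquad\sum_ip_i'^2\le\tfrac14\Gamma(Mr)Dr. \tag{15}$$

*Step 2: the points that are likely to be captured.* For a fixed point $x=(u,v)$ with $R(x)>0$, set

$$\omega(x)=\mathbb E\min\big(1,\hat f(u)^2/R(x)^2\big).$$

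By the concavity of $G_u$, for every $t\ge0$,

$$\mathbb E\big[\min(1,t^2/R(X)^2)\mid U=u\big]=\int_0^1G_u(t/\sqrt y)\,dy\le2G_u(t).$$

Hence $\int\omega\,dP\le2r$. We claim that, for every $y\ge0$,

$$Q(y):=\sum_iP\big(W_i\cap\{\omega\le y\}\big)\le CDy. \tag{16}$$

By monotonicity we may take $y>0$. If $y>1/(8L)$, the claim holds because $Q(y)\le L\sum p_i\le55LD$. Otherwise let $m=\lfloor1/(8Ly)\rfloor\ge1/(16Ly)$, $A_i=W_i\cap\{\omega\le y\}$ and $Q=Q(y)$. Take $m$ independent copies $(X_{1j},\dots,X_{nj},f_j)$ of $(X_1,\dots,X_n,\hat f)$, and let $f^*$ be the merger of the $f_j$'s. By (12) and the definition of $W_i$,

$$\mathbb E\sum_{i,j}\mathbf 1_{A_i\cap B_{f^*}}(X_{ij})\ge\frac{mQ}{4L}.$$

On the other hand, for a fixed point $x$, Chebyshev's inequality with respect to the signs gives

$$\mathbb P(x\in B_{f^*})\le\mathbb E\min\Big(1,\sum_jf_j(u)^2/R(x)^2\Big)\le m\,\omega(x).$$

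It follows that $\mathbb E\sum_{i,j}P(A_i\cap B_{f^*})\le m^2yQ\le mQ/(8L)$. Subtracting,

$$\frac{mQ}{8L}\le\mathbb E\sup_{f\in F}\sum_{i,j}\big[\mathbf 1_{A_i\cap B_f}(X_{ij})-P(A_i\cap B_f)\big].$$

We symmetrize the right-hand side and condition on the $X_{ij}$'s. Only the $N$ pairs $(i,j)$ with $X_{ij}\in A_i$ contribute, and $\mathbb EN=mQ$. Moreover $\mathbf 1_{B_f}=\mathbf 1_{f-R\ge0}+\mathbf 1_{f+R<0}$, and each of these two classes of sets has VC-dimension at most $D$. By (18), the right-hand side is at most $C\,\mathbb E\sqrt{DN}\le C\sqrt{DmQ}$. Thus $Q\le CD/m$, which proves (16).

Of two points of $W_i$, one has a value of $\omega$ at least as large as the other. Hence

$$\sum_iP(W_i)^2\le2\int Q(\omega(x))\,dP(x)\le CD\int\omega\,dP\le CDr,$$

which is the first inequality in (15).

*Step 3: the other points.* Consider independent copies $X_{ia}$ of $X$, for $1\le i\le n$ and $1\le a\le L$. For $1\le j\le M$, choose independent uniform indices $a_j(1),\dots,a_j(n)$ in $\{1,\dots,L\}$ and an independent copy $\Theta_j$ of $\Theta$, and set

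$$f_j=\hat f\big(X_{1a_j(1)},\dots,X_{na_j(n)},\Theta_j\big).$$

Each $f_j$ is distributed as $\hat f$. Their merger $f^*$ satisfies $\mathbb E\rho(f^*)\le Mr$ and is built on $Ln$ observations. By (14) and the definition of $\Gamma$,

$$\sum_{i,a}\mathbb P(X_{ia}\in B_{f^*})^2\le\Gamma(Mr)\,DMr.$$

We now bound these probabilities from below. Fix $(i,a)$, condition on $X_{ia}=x\notin W_i$, and write $\varphi=\varphi_i(x)<1/L$. The events

$$E_j=\{a_j(i)=a,\ x\in B_{f_j}\}$$

have probability $\varphi/L$. Let $\Phi$ be the probability, with respect to $\Theta$ alone, that $x\in B_{\hat f}$ when $X_i=x$, viewed as a function of the other $n-1$ observations. For $j\ne k$,

$$\mathbb P(E_j\cap E_k)=L^{-2}\,\mathbb E[\Phi(\mathbf X)\Phi(\mathbf X')].$$

Here $\mathbf X$ and $\mathbf X'$ have distribution $P^{\otimes(n-1)}$ and, independently for each coordinate, are equal with probability $1/L$ and independent otherwise. Let $\Phi=\sum_K\Phi_K$ be the Hoeffding decomposition of $\Phi$. Since $0\le\Phi\le1$ and $\mathbb E\Phi=\varphi$,

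$$\mathbb E[\Phi(\mathbf X)\Phi(\mathbf X')]=\sum_KL^{-|K|}\,\mathbb E\Phi_K^2\le\varphi^2+\frac{\varphi}L\le\frac{2\varphi}L.$$

Bonferroni's inequality then gives

$$\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac{M\varphi}L-\frac{M^2\varphi}{L^3}=\frac{L\varphi}4.$$

Using (12) and integrating over $x\notin W_i$, we get $\mathbb P(X_{ia}\in B_{f^*})\ge Lp_i'/16$. Therefore

$$\sum_ip_i'^2\le\frac{256M}{L^3}\,\Gamma(Mr)Dr=\tfrac14\Gamma(Mr)Dr,$$

which is the second inequality in (15). □

### 3.4. Proof of Theorem 3.1

It is enough to prove (10) with $C\lambda$ in place of $\lambda$ on the left-hand side.

Assume first that $\zeta_i=\varepsilon_iw_i$, with $w_i\ge0$ and $\sum w_i^2=\sigma^2>0$. The set $J=\{i:w_i>\sigma^2/\lambda\}$ has at most $\lambda^2/\sigma^2$ elements. Let $\hat f$ be any function of the observations with values in $F$, and let $r=\mathbb E\rho(\hat f)$. The Cauchy-Schwarz inequality and Proposition 3.3, applied to $(X_i)_{i\in J}$, give

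$$\mathbb E\sum_{i\in J}w_i\mathbf 1_{B_{\hat f}}(X_i)\le C\sigma\big(\sqrt{Dr}+r\sqrt{|J|}\big)\le C_1\Big(\lambda r+\frac{D\sigma^2}\lambda\Big),$$

with $C_1$ absolute. Taking for $\hat f$ an approximate maximizer, we derive from (4) that

$$\mathbb E\sup_f\Big[\Big|\sum_{i\in J}\varepsilon_iw_i\Delta_f(X_i)\Big|-C_1\lambda\rho(f)\Big]\le\frac{C_1D\sigma^2}\lambda.$$

For the other indices, set $A=D\sigma^2/\lambda$, $r_k=2^kA/\lambda$ and

$$Z_k=\sup_{f\in F(r_k)}\Big|\sum_{i\notin J}\varepsilon_iw_i\Delta_f(X_i)\Big|,\qquad k\ge0.$$

These weights are at most $\sigma^2/\lambda=\sigma\sqrt{r_0/D}$, so Proposition 3.2 gives $\mathbb EZ_k\le C2^{k/2}A$. The terms are bounded by $A$, and the variances of the sums by $\sigma^2r_k\le2^kA^2$. By Talagrand's inequality (19), there is an absolute constant $C_2$ such that

$$\mathbb P\big(Z_k\ge C_2A(2^k+x)\big)\le e^{-x}\qquad\text{for all }x>0.$$

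Hence $\mathbb E(Z_k-2^{k+1}C_2A)_+\le C_2Ae^{-2^k}$. If $r_{k-1}<\rho(f)\le r_k$, then $4C_2\lambda\rho(f)\ge2^{k+1}C_2A$. Therefore

$$\mathbb E\sup_f\Big[\Big|\sum_{i\notin J}\varepsilon_iw_i\Delta_f(X_i)\Big|-4C_2\lambda\rho(f)\Big]\le\mathbb EZ_0+C_2A\sum_{k\ge1}e^{-2^k}\le CA.$$

Adding the two bounds proves (10) in this case.

In the general case, symmetrization gives

$$\mathbb E\sup_f\big[|S(f)|-2\lambda\rho(f)\big]\le2\,\mathbb E\sup_f\Big[\Big|\sum_i\varepsilon_i|\zeta_i|\Delta_f(X_i)\Big|-\lambda\rho(f)\Big].$$

By the conditional quantile transform, we may realize the variables in such a way that $|\zeta_i|\le\eta_i$ and $(\eta_i)$ is independent of $(X_i)$. The expectation of the last supremum with respect to the signs is a convex and even function of each coefficient $|\zeta_i|$. It can therefore only increase when $|\zeta_i|$ is replaced by $\eta_i$. Conditionally on $(\eta_i)$, the first case gives the bound $CD\sum\eta_i^2/\lambda$, and we take expectations. □

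## 4. Applications to model selection and statistical learning

In Sections 4.1 and 4.2 we use the design of Section 1.1. One observes independent copies $(X_i,Y_i)$ of $(X,Y)$, with $\mathbb E[Y\mid X]=\chi_g(X)$ for some unknown $g\in\mathcal G$. The least squares criterion is

$$\gamma_n(f)=\frac1n\sum_{i=1}^n\big(Y_i-\chi_f(X_i)\big)^2.$$

It takes finitely many values, so it has a minimizer on every nonempty set. Let $S$ be the process of Theorem 3.1 with $\zeta_i=1-2Y_i$. For $f\in\mathcal G$,

$$\gamma_n(f)-\gamma_n(g)=\|f-g\|_1+S(f-g)/n.$$

Given $\alpha\in(0,1)$ and a linear space $F$, set

$$H(F)=\sup_{h\in F+\mathbb Rg}\big[-S(h)-\alpha n\rho(h)/2\big].$$

By (3), every $f\in F\cap\mathcal G$ satisfies

$$(1-\alpha)\|f-g\|_1\le\gamma_n(f)-\gamma_n(g)+H(F)/n. \tag{B}$$

### 4.1. Least squares under a second moment

THEOREM 4.1. — *Assume that $\mathbb P(|Y-\chi_g(X)|>t\mid X)\le\mathbb P(\eta>t)$ for all $t$, with $\mathbb E\eta^2<\infty$. Let $F$ be any linear space of dimension $D\ge1$, and let $\hat f$ be any measurable minimizer of $\gamma_n$ over $F\cap\mathcal G$. Then, for every $\alpha\in(0,1)$,*

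$$(1-\alpha)\,\mathbb E\|\hat f-g\|_1\le\inf_{f\in F\cap\mathcal G}\|f-g\|_1+\frac{C(1+\mathbb E\eta^2)}\alpha\,\frac Dn.$$

*Proof.* — Since $|1-2Y|\le1+2|Y-\chi_g(X)|$, inequality (10) with $\lambda=\alpha n/2$ gives $\mathbb EH(F)\le C(D+1)(1+\mathbb E\eta^2)/\alpha$. We apply (B) to $\hat f$, use $\gamma_n(\hat f)\le\gamma_n(f)$ and take expectations. □

The assumption holds in particular when the noise is independent of $X$ and has a finite variance. Heavy tails of this kind thus do not affect the rate $D/n$, whatever the model and however $D$ grows with $n$.

### 4.2. A model selection result

For bounded responses, (11) shows that Theorem 4.2 of [12] applies to every linear model of boundaries, with $\phi_m(x)=Cx\sqrt{D_m/n}$ in the notation of that paper. A direct use of Theorem 2.1 allows unbounded responses and gives explicit constants.

THEOREM 4.2. — *Assume that $\mathbb E[\exp(|1-2Y|/b)\mid X]\le2$. Let $(F_m)_{m\in\mathcal M}$ be an at most countable collection of linear spaces with finite dimensions $D_m$, and let $(x_m)$ be nonnegative weights with $\sum_me^{-x_m}\le\Sigma<\infty$. Let $\alpha\in(0,1)$, and consider a deterministic penalty such that*

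$$\mathrm{pen}(m)\ge\frac{16b^2}{\alpha n}\Big[2(D_m+1)\log\frac{35b}\alpha+x_m\Big].$$

*If $(\hat m,\tilde f)$ minimizes $\gamma_n(f)+\mathrm{pen}(m)$ over $m\in\mathcal M$ and $f\in F_m\cap\mathcal G$, then*

$$(1-\alpha)\,\mathbb E\|\tilde f-g\|_1\le\inf_{m\in\mathcal M}\Big\{\inf_{f\in F_m\cap\mathcal G}\|f-g\|_1+\mathrm{pen}(m)\Big\}+\frac{16b^2\Sigma}{\alpha n}.$$

*Proof.* — Write $\zeta=1-2Y$. Since $|\mathbb E[\zeta\mid X]|=1$, we have $b\ge1$. Set $t=\alpha/(16b^2)$ and $A=|\zeta|+1/4$. Then $2tb\le1$ and $\mathbb E[e^{A/b}\mid X]\le3$, whence

$$\mathbb E[\cosh(2tA)\mid X]\le1+(2tb)^2\,\mathbb E[\cosh(A/b)-1\mid X]\le1+4t^2b^2\le e^{t\alpha/4}.$$

We apply Lemma 5.1 of the Appendix on $F_m+\mathbb Rg$, with

$$c_f=\frac{t\alpha}4\mathbf 1_{B_f}(X),\qquad h_f=-t\zeta\Delta_f(X)+c_f.$$

Its left-hand side is $\mathbb Ee^{tH(F_m)}$. On the right-hand side we bound the supremum by a sum over the patterns and condition on the design. Since $|h_f|\le tA\mathbf 1_{B_f}(X)$, each nonzero coordinate of a pattern contributes a factor at most $e^{t\alpha/4}e^{-t\alpha/2}$, and the other coordinates contribute $1$. By (5) with $\beta=t\alpha/4=\alpha^2/(64b^2)$,

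$$\mathbb Ee^{tH(F_m)}\le(35b/\alpha)^{2(D_m+1)}.$$

As $y_+\le e^{ty}/t$, this yields $\mathbb E(H(F_m)-n\,\mathrm{pen}(m))_+\le e^{-x_m}/t$.

Now let $m\in\mathcal M$ and $f\in F_m\cap\mathcal G$. By (B) and the definition of $\tilde f$,

$$(1-\alpha)\|\tilde f-g\|_1\le\gamma_n(f)-\gamma_n(g)+\mathrm{pen}(m)+\frac1n\sum_{m'}\big(H(F_{m'})-n\,\mathrm{pen}(m')\big)_+.$$

Taking expectations completes the proof. □

For the piecewise polynomials of degree at most $k$ on $J$ regular pieces considered in [12], one can take $x_m=D_m=(k+1)J$ and $\Sigma=1$. A penalty proportional to $D_m/n$ then suffices, and the factor $1+\log(1+k)$ disappears from both the penalty and the risk bound. The same penalty is valid for any collection with one model per dimension, such as trigonometric polynomials, spherical harmonics or the successive spans of an arbitrary sequence of functions.

### 4.3. Pattern recognition with halfspaces

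Let now $Y\in\{0,1\}$ and $X=(U,V)\in\mathbb R^{p-1}\times\mathbb R$, and consider the classification rules

$$t(u,v)=\mathbf 1_{av\le\langle\theta,u\rangle},\qquad(a,\theta)\in\mathbb R^p.$$

We suppose that the linear coordinates are chosen so that the best rule is $s=\mathbf 1_{v\le0}$. The statistician need not know these coordinates. We set

$$l(t)=\mathbb P(Y\ne t(X))-\mathbb P(Y\ne s(X)),\qquad\delta(t)=P(t\ne s).$$

A minimizer $\hat t$ of the empirical misclassification rate over these rules is Manski's maximum score estimator.

THEOREM 4.3. — *Assume that, conditionally on $U$, $V$ has an even density which is nonincreasing on $(0,\infty)$. Assume also that $l(t)\ge h\,\delta(t)^\kappa$ for all the above rules, with $h>0$ and $\kappa\ge1$. Then*

$$\mathbb E\,l(\hat t)\le\Big(\frac{Cp}{nh^{1/\kappa}}\Big)^{\kappa/(2\kappa-1)}.$$

*Proof.* — Let $S(t)$ be the sum $\sum_i(1-2Y_i)(t-s)(X_i)$ minus its expectation $nl(t)$. By the definition of $\hat t$, $nl(\hat t)\le|S(\hat t)|$. Let $\hat a$ be the coefficient $a$ of $\hat t$.

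If $a>0$, then $t=\chi_f$ for a linear form $f$. Assumption (H) holds with $g=0$, and $\rho(f)=2\delta(t)$. Optimizing (10) over $\lambda$ gives

$$\mathbb E\big[|S(\hat t)|\mathbf 1_{\hat a>0}\big]\le C\sqrt{np\,\mathbb E\delta(\hat t)}.$$

If $a\le0$, then $t$ is nondecreasing in $v$, so it differs from $s$ at one of the points $(u,\pm v)$ for every $v>0$. Hence $\delta(t)\ge1/2$, and $\mathbb P(\hat a\le0)\le2\,\mathbb E\delta(\hat t)$. Symmetrization, (18) and the bounded differences inequality give $\mathbb E\sup_tS(t)^2\le Cnp$. By the Cauchy-Schwarz inequality, the last display thus also holds with $\mathbf 1_{\hat a\le0}$.

Finally, $\mathbb E\delta(\hat t)\le(\mathbb E\,l(\hat t)/h)^{1/\kappa}$ by Jensen's inequality. So $(\mathbb E\,l(\hat t))^2\le C(p/n)(\mathbb E\,l(\hat t)/h)^{1/\kappa}$, which is the result. □

Nothing is assumed about the distribution of $U$, which may be discrete or have no moments. For $\kappa=1$ the bound is $Cp/(nh)$. For $\kappa=2$ it gives $\mathbb E\delta(\hat t)\le C(p/(nh^2))^{1/3}$. Mukherjee, Banerjee and Ritov [14] obtain the cube root rate with an additional logarithm, under other assumptions on the design, and ask whether the logarithm can be dispensed with. For the designs of Theorem 4.3 it can, without modifying the estimator.

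## 5. Appendix

### 5.1. Some classical inequalities

The Blaschke-Santaló inequality (see [17]) states that a convex body $Z\subset\mathbb R^d$, symmetric about the origin, and its polar body $Z^\circ$ satisfy

$$\mathrm{vol}(Z)\,\mathrm{vol}(Z^\circ)\le\pi^d/\Gamma(1+d/2)^2.$$

Let each of $A_1,\dots,A_M$ be a sum of independent centered variables bounded by $b$, with $\mathrm{Var}(A_j)\le\varsigma^2$. Bernstein's inequality implies (see [19], Section 2.2)

$$\mathbb E\max_j|A_j|\le C\big(\varsigma\sqrt{\log2M}+b\log2M\big). \tag{17}$$

If a class $\mathcal A$ of sets has VC-dimension at most $D$, with $D\ge1$, then for any points $x_1,\dots,x_N$ (see [19], Sections 2.2 and 2.6),

$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{i=1}^N\varepsilon_i\mathbf 1_A(x_i)\Big|\le C\sqrt{DN}. \tag{18}$$

Finally, let $Z=\sup_h|\sum_i(h(\xi_i)-\mathbb Eh(\xi_i))|$, where the $\xi_i$'s are independent and $h$ runs over a countable class with $\|h\|_\infty\le b$ and $\sum_i\mathrm{Var}\,h(\xi_i)\le\varsigma^2$. Talagrand's inequality, in the form of Theorem 2.4 of [12], gives

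$$\mathbb P\big(Z\ge2\,\mathbb EZ+\varsigma\sqrt{8x}+34.5\,bx\big)\le e^{-x}\qquad\text{for all }x>0. \tag{19}$$

### 5.2. Symmetrization with a drift

The following lemma is a variant of those in [20], [10] and [21].

LEMMA 5.1. — *Let $\xi_1,\dots,\xi_n$ be independent, and let $(h_f,c_f)$ be a countable family of pairs of integrable functions. Then*

$$\mathbb E\exp\sup_f\sum_i\big[h_f(\xi_i)-\mathbb Eh_f(\xi_i)-c_f(\xi_i)-\mathbb Ec_f(\xi_i)\big]\le\mathbb E\exp\sup_f2\sum_i\big[\varepsilon_ih_f(\xi_i)-c_f(\xi_i)\big].$$

*In particular, let $\Psi$ be a countable class of $[0,1]$-valued functions, and let $\Psi_n$ be the set of vectors $(\psi(X_i))_{i\le n}$, $\psi\in\Psi$. Then*

$$\mathbb E\sup_{\psi\in\Psi}\sum_{i=1}^n\big[\psi(X_i)-2P\psi\big]\le9\log\mathbb E\sum_{y\in\Psi_n}\exp\Big(-\frac1{18}\sum_{i=1}^ny_i\Big). \tag{20}$$

*Proof.* — By Jensen's inequality, we may replace the inner expectations by the values of the functions at an independent copy $(\xi_i')$. Exchanging $\xi_i$ and $\xi_i'$ at random multiplies $h_f(\xi_i)-h_f(\xi_i')$ by $\varepsilon_i$ and leaves $c_f(\xi_i)+c_f(\xi'_i)$ unchanged. The resulting supremum is at most $A+A'$, where $A$ and $A'$ are both distributed as $\sup_f\sum_i[\varepsilon_ih_f(\xi_i)-c_f(\xi_i)]$. The first inequality follows from $2e^{A+A'}\le e^{2A}+e^{2A'}$.

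For (20), take $h=\psi/6$ and $c=\psi/18$, and bound the supremum on the right-hand side by a sum over $\Psi_n$. For $y\in[0,1]$,

$$\cosh(y/3)\,e^{-y/9}\le e^{y^2/18-y/9}\le e^{-y/18}.$$

We conclude by Jensen's inequality. □
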